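# Provably Finding the Nearest Attention Layer with Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Query algorithms that recover the weights of softmax attention assume that the black box is an attention model. We ask how many queries it takes to find out whether this is even approximately true. The black box is any function of $N$ Gaussian tokens of width $d$ with a bounded fourth moment. We show that its mean squared distance to the nearest multi-head attention layer with bounded value vectors can be estimated to within $\epsilon$ from $\mathrm{poly}(\log N,1/\epsilon)$ value queries. This number does not depend on the width, the number of heads, or the ranks and norms of the score matrices. With $d^2\,\mathrm{poly}(\log N,1/\epsilon)$ queries, the algorithm also outputs a layer that is optimal up to $\epsilon$, and the factor $d^2$ is necessary. For fixed $\epsilon$, the running time is polynomial in $d$ and quasi-polynomial in $N$. Finally, we show that time polynomial in both $d$ and $1/\epsilon$ would refute the randomised Exponential Time Hypothesis.

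## 1 Introduction

An API that exposes the outputs of an attention model also exposes its weights. Bhattamishra et al. (2026) recover one head from $O(d^2)$ value queries, and Kim and Kim (2026) recover $H$ heads from $O(Hd^2)$.

Both results rest on a promise that the oracle agrees with an attention layer, exactly or up to a small error, on every probe. An auditor facing an unknown system has no such promise. Nor does an attacker whose provider distorts the answers to short or repetitive sequences. One could check the promise by learning a model and testing it, at a cost of order $d^2$ queries. If that test fails, it does not tell us whether some other layer explains most of the behaviour.

**Problem.** For a sequence $X$ with rows $x_1,\dots,x_N\in\mathbb R^d$, an attention layer computes
$$F(X)=\sum_{h=1}^H \operatorname{softmax}\big(x_1^\top W_hx_N,\dots,x_N^\top W_hx_N\big)^\top Xv_h .$$
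We normalise $\sum_h\|v_h\|\le1$ and leave the matrices $W_h$ unrestricted. Given value queries to an arbitrary function $g$, we want to estimate $\inf_F\mathbb E(g-F)^2$ over Gaussian tokens, and to find a layer that nearly attains it.

**Contributions.** To our knowledge, this question has not been studied for attention. We prove the following.

**(i) Measuring the distance.** The optimal error can be estimated to within $\epsilon$ from $\mathrm{poly}(\log N,1/\epsilon)$ queries (Theorem 4.1a). A single head has $d^2+d$ parameters and computes $N$ scores per input, so the algorithm can afford to read neither.

**(ii) Finding the nearest layer.** With $d^2\,\mathrm{poly}(\log N,1/\epsilon)$ queries, we output a layer with at most $H$ heads whose error is within $\epsilon$ of the optimum (Theorem 4.1b). No separation, genericity or margin condition is needed.

**(iii) Lower bounds.** Outputting the weights takes $\Omega(d^2)$ queries even for two tokens and constant $\epsilon$, where the distance takes $O(1)$ (Proposition 7.1). Under the randomised Exponential Time Hypothesis, the running time cannot be polynomial in both $d$ and $1/\epsilon$ (Proposition 7.2).

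Two properties of softmax drive the upper bounds. First, attention weights sum to one, so a layer can only exploit tokens that individually move the black box. The derivatives of a smoothed $g$ at a few such tokens span near-optimal weights (Section 5). Second, a head is close to a short combination of products over tokens. The correlation of $g$ with such a product can be computed from a few tokens, which group testing locates (Section 6).

## 2 Related Work

**Learning Attention with Queries.** Bhattamishra et al. (2026) allow an oracle error that is small on every input and shrinks with $d$. They also ask for distribution-dependent guarantees for several heads. Kim and Kim (2026) separate heads by rational interpolation on sequences with repeated tokens, and Zheng et al. (2026) extract a full Transformer block. Chen and Li (2025) learn multi-head attention from random examples. In all of these works the target has the assumed architecture.

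**Agnostic Learning and Tolerant Testing.** The closest results concern functions of $k$ linear forms. De, Mossel and Neeman (2021) estimate the best correlation with such a function, of smoothness $s$, from $k^{\mathrm{poly}(s/\epsilon)}$ queries. Diakonikolas et al. (2024) learn smooth functions of this kind agnostically with queries in time $\mathrm{poly}(d)\,k^{\mathrm{poly}(1/\epsilon)}$. A typical full-rank head has $k=Nd$, and even a rank-one head has $k$ of order $N$. For attention, these results give bounds of the form $(Nd)^{\mathrm{poly}(\log N,1/\epsilon)}$. Tikhonov and Vasilyan (2026) study proper agnostic learning of functions of halfspaces. Diakonikolas et al. (2026) PAC-learn intersections of a fixed number of quadratic threshold functions.

**Techniques We Borrow.** Principal component analysis of smoothed gradients is due to De, Mossel and Neeman (2021) and Diakonikolas et al. (2024). The former also evaluate gradients implicitly and search a net. Splitting quadratic forms into a low-rank part and a nearly Gaussian part follows De, Diakonikolas and Servedio (2014), and Lemma 5.3 is a Gaussian interpolation in the style of Nourdin and Peccati (2012). Our two token searches adapt the tree search of Goldreich and Levin (1989) and the bit tests of Cormode and Muthukrishnan (2005). The product expansion in Section 6 is a form of the Gumbel-max identity.

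## 3 Definitions

Let $N\ge2$. The input $X\in\mathbb R^{N\times d}$ has independent standard Gaussian entries, and $q=x_N$ is the query token. For finite $p$, $\|\cdot\|_p$ is the $L^p$ norm of a random variable. For vectors, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_\infty$ is the largest absolute entry. We write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product and $\nabla_i$ for the gradient in token $i$. A subspace $U$ has projector $P_U$, and $U\otimes U=\{C:C=P_UCP_U\}$. Standard facts (G1)–(G6) are stated in Appendix A.

**Model class.** A layer is $F=\psi(s,r)=\sum_h\operatorname{softmax}(s_h)^\top r_h$, with scores $s_{hi}=x_i^\top W_hq$ and values $r_{hi}=v_h^\top x_i$. Its *budget* is $\sum_h\|v_h\|$. The class $\mathrm{Att}_H$ consists of layers with at most $H$ heads and budget at most $1$. We allow $H=\infty$, meaning any finite number of heads. Other budgets are handled by rescaling $g$.

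**Learning objective.** The learner may query a measurable $g:\mathbb R^{N\times d}\to\mathbb R$ with $\|g\|_4\le M$, where $M\ge1$ is known. Put
$$\operatorname{err}(F)=\|g-F\|_2^2,\qquad \operatorname{opt}=\inf_{F\in \mathrm{Att}_H}\operatorname{err}(F).$$
Our algorithms use real arithmetic and Gaussian sampling at unit cost.

**Conventions.** Fix $\epsilon\in(0,1)$ and let $\Lambda=2M\log_2(N)/\epsilon$. We write $\mathrm{poly}$ for a quantity at most $\Lambda^{O(1)}$. Parameters are chosen in sequence, and the exponent in $\mathrm{poly}$ depends only on earlier choices. An error is *negligible* if it is at most $\epsilon/100$.

**Offsets.** The self-score $q^\top W_hq$ has mean $\operatorname{tr}W_h$, which can grow with $d$. In the analysis we therefore allow a free *offset* $b_h$, and set $s_{hN}=q^\top W_hq-\operatorname{tr}W_h+b_h$. Actual layers have $b_h=\operatorname{tr}W_h$. We write $\bar s$ for the largest absolute score when all offsets are set to zero.

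**Elementary bounds.** For one head $f=\sum_i\alpha_ir_i$ with attention weights $\alpha$, we have $\partial f/\partial r_i=\alpha_i$ and $\partial f/\partial s_i=\alpha_i(r_i-f)$. Also $\partial\alpha_i/\partial s_j=\alpha_i(1_{i=j}-\alpha_j)$. Hence the absolute values of all first and second partial derivatives of $\psi$ sum to $O(H(1+\|r\|_\infty))$, and
$$|\psi(s,r)-\psi(s',r')|\le\sum_h\big(2\|r_h\|_\infty\|s_h-s_h'\|_\infty+\|r_h-r_h'\|_\infty\big).\tag{1}$$
The chain rule gives $\sum_i\|\nabla_if\|\le\|v\|+2\|r\|_\infty(\|Wq\|+\max_j\|W^\top x_j\|)$. So if $H$ and all $\|v_h\|$ and $\|W_h\|_F$ are at most $\mathrm{poly}$, then (G5) gives, for arbitrary offsets,
$$\|F-F'\|_2\le\mathrm{poly}\cdot\max_h\big(\|W_h-W_h'\|_F+\|v_h-v_h'\|+|b_h-b_h'|\big),\tag{2}$$
$$\Big\|\sum_i\|\nabla_iF\|\Big\|_2\le\mathrm{poly}.\tag{3}$$

## 4 Finding the Nearest Layer with Queries

**Theorem 4.1.** *There is a randomised algorithm that, for every $g$ with $\|g\|_4\le M$, does the following with probability at least $9/10$.*

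*(a) It estimates $\operatorname{opt}$ to within $\epsilon$, using $\Lambda^{O(1)}$ value queries and time $Nd\,\Lambda^{O(1)}+N\exp(\Lambda^{O(1)})$.*

*(b) With $d^2\Lambda^{O(1)}$ further queries and $(Nd^3+d^4)\Lambda^{O(1)}$ further time, it outputs the weights of some $\widehat F\in\mathrm{Att}_H$ with $\operatorname{err}(\widehat F)\le\operatorname{opt}+\epsilon$.*

*Proof.* The proof has three phases. The second uses Propositions 5.1 and 6.1, proved in the next two sections.

*(i) Reducing to bounded parameters.* Every $F\in\mathrm{Att}_H$ has $\|F\|_2=O(\log N)$. Clipping $g$ to $[-K,K]$ moves it by at most $M^2/K$ in $L^2$. For a suitable $K=\mathrm{poly}$, all errors therefore change negligibly. From now on, $|g|\le K$.

A layer is a convex combination of zero and of heads with unit value vectors. The average of $H'$ independent draws from this combination has mean squared distance $O(\log^2N/H')$ from the layer (Maurey's argument). So we may assume $H\le\mathrm{poly}$.

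Next we bound the score matrices. Given $q$, the first $N-1$ scores of a head are $\|Wq\|\gamma_i$, with independent standard Gaussians $\gamma_i$. Integration by parts, conditional on $q$, gives
$$\|Wq\|\,\mathbb E\sum_{i<N}\alpha_i(1-\alpha_i)=\mathbb E\sum_{i<N}\alpha_i\gamma_i\le\sqrt{2\log N}.$$
Moreover, $1-\max_i\alpha_i\le\sum_{i\le N}\alpha_i(1-\alpha_i)\le2\sum_{i<N}\alpha_i(1-\alpha_i)$. Markov's inequality applied to $\exp(-\|Wq\|^2/(2t^2\|W\|_F^2))$ gives $\Pr[\|Wq\|\le t\|W\|_F]\le2t$. Taking $t=B^{-1/2}$, we get
$$\mathbb E[1-\max_i\alpha_i]=O\big(\sqrt{\log N/B}\big)\qquad\text{whenever }\|W\|_F\ge B.$$
The head differs from the value at its top-scoring token by at most $2\|r\|_\infty(1-\max_i\alpha_i)$. Positive rescaling of $W$ does not change that token. So for a suitable $B=\mathrm{poly}$, scaling every larger $W_h$ down to norm $B$ has a negligible effect.

Let $\operatorname{opt}'$ be the optimum for the clipped $g$, the reduced $H$, and $\|W_h\|_F\le B$. We take $K,B\ge1$.

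*(ii) Estimating the distance.* Proposition 5.1 gives an implicit family of $\exp(\mathrm{poly})$ layers, called candidates, and a number $\lambda=1/\mathrm{poly}$. One candidate has budget at most $1-\lambda$ and error at most $\operatorname{opt}'+\epsilon/4$. Proposition 6.1 estimates the errors of all candidates to within $\epsilon/10$, and their budgets to within $\lambda/4$.

Discard the candidates whose estimated budget exceeds $1-\lambda/2$. The good candidate survives, and all survivors lie in $\mathrm{Att}_H$. Output the smallest estimated error of a survivor. This proves (a).

*(iii) Writing down the weights.* The winner is a known combination, with coefficients at most $\mathrm{poly}$, of dictionary elements built from $\mathrm{poly}$ gradient and Hessian blocks. By (G1), each block has a one-query unbiased estimator with mean squared norm at most $d^2\,\mathrm{poly}$. Averaging $d^2\,\mathrm{poly}$ copies gives any desired $1/\mathrm{poly}$ accuracy. The traces of the winner's matrices are known exactly. By (2), the resulting layer has negligibly different error, and its budget is at most $1$. ∎

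**Discussion.** Suppose a provider holds $F^\star\in\mathrm{Att}_H$ and serves a distorted function $g$ with $\|g\|_4\le M$. The output then satisfies
$$\|\widehat F-F^\star\|_2\le2\|g-F^\star\|_2+\sqrt\epsilon .$$
So no fixed distortion that preserves accuracy on Gaussian inputs prevents functional extraction. This includes arbitrary answers on all sequences of other lengths and on all sequences with repeated tokens.

## 5 A Small Dictionary for the Weights

Let $\mathsf T=\mathsf T_\rho$ be the smoothing operator of (G1), with $\sigma^2=1-\rho^2$. Put
$$g_1=\mathsf Tg,\qquad g_2=\mathsf Tg_1,\qquad G=\mathsf Tg_2,\qquad\mathcal L(F)=\mathbb E[F^2-2GF].$$
By (G2), $|\mathbb E[(g-G)F]|\le3K\sigma\,(\mathbb E\|\nabla F\|^2)^{1/2}$. Using (3), choose $\sigma=1/\mathrm{poly}$ so that $\operatorname{err}(F)-\|g\|_2^2-\mathcal L(F)$ is negligible for all layers with $\|W_h\|_F\le4B$ and budget at most $1$. By (G1), the gradients and Hessians of $g_1,g_2,G$ have Frobenius norm at most $L=2K/\sigma^2$ everywhere.

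For a sequence $Z$ and a position $i$, define
$$a_i(Z)=\nabla_ig_2(Z)\in\mathbb R^d,\qquad A_i(Z)=\nabla_i\nabla_N^\top G(Z)\in\mathbb R^{d\times d}.$$
A *dictionary* is specified by $\mathrm{poly}$ pairs $(Z,i)$ and an integer $d_0\le\mathrm{poly}$.

- Its vectors are the $a_i(Z)$ and the first $\min(d,d_0)$ standard basis vectors.
- Its matrices are the traceless parts of the $A_i(Z)$, of their transposes, and of $uu'^\top$ for dictionary vectors $u,u'$.

A *candidate* is a layer in which each $v_h$ is a combination of dictionary vectors, and each $W_h$ is a combination of dictionary matrices plus $(b_h/d)I$. The coefficients and the numbers $b_h/\sqrt d$ come from fixed sets of $\mathrm{poly}$ numbers of size at most $\mathrm{poly}$. There are $\exp(\mathrm{poly})$ candidates.

**Proposition 5.1.** *With $\mathrm{poly}$ queries and probability $0.99$, one can find a dictionary for which some candidate has error at most $\operatorname{opt}'+\epsilon/4$ and budget at most $1-\lambda$. Here $\lambda=1/\mathrm{poly}$ is known.*

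### 5.1 The Directions That Matter

Let $0<\delta\le\eta\le1$ be parameters, let $Z$ be standard Gaussian, and put $A_0=I/\sqrt d$. Let $\mathcal V(Z)$ list the $a_i(Z)$ of norm at least $\delta$. Let $\mathcal M(Z)$ list $A_i$ and $A_i^\top$ for those $0\le i\le N$ with $\|A_i\|_F\ge\eta$. Then $\sum_{a\in\mathcal V}\|a\|^2\le L^2$ and $\sum_{A\in\mathcal M}\|A\|_F^2\le4L^2$.

Let $U$ be spanned by the eigenvectors of $\Sigma_1=\mathbb E\sum_{a\in\mathcal V}aa^\top$ with eigenvalue above $\delta^2$. Write $A^\circ=A-P_UAP_U$. Let $S$ be spanned by the eigenvectors, with eigenvalue above $\eta^2$, of the operator
$$\Sigma_2(C)=\mathbb E\sum_{A\in\mathcal M}\langle C,A^\circ\rangle A^\circ .$$
Then $\dim U\le L^2/\delta^2$ and $\dim S\le4L^2/\eta^2$. The space $S$ is closed under transposition and orthogonal to $U\otimes U$.

We measure the influence of a matrix by the seminorm
$$\iota(C)=\Big\|\max_{0\le i\le N}|\langle C,A_i(Z)\rangle|\Big\|_2 .$$
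The term $i=0$ ensures that $|\operatorname{tr}C|\le\sqrt d\,\iota(C)$.

**Lemma 5.2.** *Let $d\ge\delta^{-2}$ and $\delta'=14L^2\delta/(\sigma\eta^3)$.*

*(a) If $u\perp U$ is a unit vector, then $\mathbb E\max_i(u^\top\nabla_iG)^2\le2\delta^2$.*

*(b) If $C\in S$, then $\|C\|_{\rm op}\le\delta'\|C\|_F$.*

*(c) If $C\perp S+U\otimes U$, then $\iota(C)\le\sqrt2\,\eta\|C\|_F$.*

*(d) Let $V\perp U$ have dimension at most $k$, and suppose $P_{V^\perp}CP_{V^\perp}=0$. Then $\iota(C)$ and the norm of the projection of $C$ onto $S$ are both at most $\sqrt{2k}\,\delta'\|C\|_F$.*

*Proof.* Fix a unit vector $u\perp U$ and let $\omega=\max_i(u^\top a_i)^2$. Then $\mathbb E\omega\le u^\top\Sigma_1u+\delta^2\le2\delta^2$. Since $u^\top\nabla_iG=\rho\,\mathsf T(u^\top a_i)$, Jensen's inequality and (G1) give
$$(u^\top\nabla_iG)^2\le\mathsf T\omega,\qquad\|\nabla(u^\top\nabla_iG)\|^2\le\sigma^{-2}\,\mathsf T\omega\qquad\text{for every }i.$$
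The first bound proves (a). We have $A_i^\top u=\nabla_N(u^\top\nabla_iG)$, $A_iu=\nabla_i(u^\top\nabla_NG)$ and $\|A_0u\|\le\delta$. So the second bound gives
$$\mathbb E\max_{0\le i\le N}\max\big(\|A_iu\|^2,\|A_i^\top u\|^2\big)\le3\delta^2/\sigma^2.\tag{4}$$

For (b), write $C=\Sigma_2(C')$ with $C'\in S$ and $\|C'\|_F\le\|C\|_F/\eta^2$. Then
$$C=\widetilde C^{\,\circ},\qquad\text{where }\ \widetilde C=\mathbb E\sum_{A\in\mathcal M}\langle C',A\rangle A.\tag{5}$$
Every listed matrix has norm at least $\eta$, so $\sum_{A\in\mathcal M}|\langle C',A\rangle|\le4L^2\|C\|_F/\eta^3$. By (4), both $\|\widetilde Cu\|$ and $\|\widetilde C^\top u\|$ are at most $\delta'\|C\|_F/2$ for every unit $u\perp U$. Now use $C=P_{U^\perp}\widetilde C+P_U\widetilde CP_{U^\perp}$.

For (c), we have $\langle C,A\rangle=\langle C,A^\circ\rangle$, and hence $\iota(C)^2\le\langle C,\Sigma_2(C)\rangle+\eta^2\|C\|_F^2\le2\eta^2\|C\|_F^2$.

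For (d), every matrix $A$ satisfies $\langle C,A\rangle^2\le\|C\|_F^2(\|P_VA\|_F^2+\|AP_V\|_F^2)$. Apply (4) when $A=A_i$, and (b) when $A\in S$. ∎

### 5.2 Replacing What the Black Box Cannot See

We cannot simply delete the part of $W_h$ outside these subspaces, because it adds noise to the scores and the noise changes the error. The next lemma shows that only the covariance of this noise matters.

**Lemma 5.3.** *Consider parameters $(D_h+R_h,v_h,b_h)$ with $\|v_h\|\le1$ and $\|D_h\|_F,\|R_h\|_F\le2B$. Suppose that for all $h,k$,*
$$\|R_h\|_{\rm op},\quad\iota(R_h),\quad|\langle R_h,D_k\rangle|,\quad|\langle R_h,D_k^\top\rangle|\quad\text{are at most }\kappa .$$
*Up to an additive $\kappa\,(2HBL\log_2N)^{O(1)}$, the value $\mathcal L$ then depends on the $R_h$ only through the numbers $\langle R_h,R_k\rangle$ and $\langle R_h,R_k^\top\rangle$.*

*Proof.* Write the scores as $s^D+\zeta$, where $\zeta_{hi}=x_i^\top R_hq-1_{i=N}\operatorname{tr}R_h$. Let $\partial_{hi}=(R_hq)^\top\nabla_i$. By (G4), $\mathbb E[\zeta_{hi}\phi]=\mathbb E[\partial_{hi}\phi]$ for every $i\le N$. For any matrix $C$,
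$$\partial_{hi}(x_j^\top Cq)=1_{i=j}\,q^\top R_h^\top Cq+1_{i=N}\,x_j^\top CR_hq.\tag{6}$$
This has mean $1_{i=j}(\langle R_h,C\rangle+1_{i=N}\langle R_h,C^\top\rangle)$ and standard deviation at most $3\kappa\|C\|_F$. In particular, the covariance of $\zeta$ depends only on the stated inner products.

Let $\gamma$ be a centred Gaussian vector with that covariance, independent of $X$. Put $\Psi(y,s,r)=\psi(s,r)^2-2y\psi(s,r)$ and
$$\Phi(t)=\mathbb E\,\Psi\big(G,\ s^D+\sqrt t\,\zeta+\sqrt{1-t}\,\gamma,\ r\big).$$
Then $\Phi(1)=\mathcal L$, and $\Phi(0)$ depends on the $R_h$ only through the covariance. Integrating by parts in $\zeta$ and in $\gamma$ gives
$$2\sqrt t\,\Phi'(t)=\mathbb E\sum_{h,i}\Big[\Psi_{s_{hi}y}\,\partial_{hi}G+\sum_{k,j}\Psi_{s_{hi}r_{kj}}\,\partial_{hi}r_{kj}+\sum_{k,j}\Psi_{s_{hi}s_{kj}}\Big(\partial_{hi}s^D_{kj}+\sqrt t\,\big(\partial_{hi}\zeta_{kj}-\mathbb E\,\partial_{hi}\zeta_{kj}\big)\Big)\Big].$$
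The absolute values of the second derivatives of $\Psi$ sum to $O(H^2(K+\|r\|_\infty)^2)$. By Cauchy–Schwarz, it suffices to bound the $L^2$ norm of the largest factor multiplying them.

The factor $\partial_{hi}r_{kj}=1_{i=j}v_k^\top R_hq$ has $L^2$ norm at most $\kappa$. By (6) and the hypotheses, the factors in the last sum have $L^2$ norm $O(\kappa B)$. All of these have degree at most two, so by (G5) their maximum has $L^2$ norm $O(\kappa B\log(HN))$.

For $\partial_{hi}G$, apply (G4) to the vector field $q\mapsto R_h^\top\nabla_iG$. Its divergence is $\langle R_h,A_i\rangle$ and its Jacobian is $R_h^\top A_i$. Therefore
$$\sum_{i=1}^N\mathbb E\big(\partial_{hi}G-\langle R_h,A_i\rangle\big)^2\le\kappa^2\,\mathbb E\sum_{i=1}^N\big(\|\nabla_iG\|^2+\|A_i\|_F^2\big)\le2\kappa^2L^2 .$$
It follows that $\|\max_i|\partial_{hi}G|\|_2\le\kappa(1+\sqrt2L)$. Integrating over $t\in[0,1]$ finishes the proof. ∎

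### 5.3 Proof of Proposition 5.1

Fix a layer $(W_h,v_h)$ with $\|W_h\|_F\le B$ whose error exceeds $\operatorname{opt}'$ negligibly. Choose $\eta=1/\mathrm{poly}$ so that, for $\kappa=3\eta B$, the error in Lemma 5.3 is negligible, and so is the effect of a perturbation of size $2\kappa\le B$ in (2). Put $k=4HB^2\lceil\eta^{-2}\rceil$. Then take $\delta=1/\mathrm{poly}$ sufficiently small in terms of these quantities, and put $d_0=\lceil L^2/\delta^2+3k\rceil$.

Let $U_0$ be the span of the first $\min(d,d_0)$ standard basis vectors. If $d\le d_0$, the weights are already combinations of dictionary elements and $I$, and we go directly to step (vi). Assume $d>d_0$. The offsets stay at $b_h=\operatorname{tr}W_h$ until step (vi).

*(i) Splitting the weights.* Let $S_h$ be the projection of $W_h$ onto $S$, and let $W_h^\perp=W_h-P_UW_hP_U-S_h$. Collect the vectors $v_h$ and the left and right singular vectors of each $W_h^\perp$ with singular value above $\eta$. Let $V$ be the span of their projections onto $U^\perp$. Then $\dim V\le k$, and $\bar U=U\oplus V$ contains all the collected vectors. Define
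$$Q_h=P_UW_hP_U+P_{\bar U}W_h^\perp P_{\bar U},\qquad R_h=W_h^\perp-P_{\bar U}W_h^\perp P_{\bar U}.$$
Thus $W_h=Q_h+S_h+R_h$, and each part has Frobenius norm at most $B$. Since $R_h=P_{\bar U^\perp}W_h^\perp+P_{\bar U}W_h^\perp P_{\bar U^\perp}$, we have $\|R_h\|_{\rm op}\le2\eta$.

*(ii) Replacing $R_h$.* Choose mutually orthogonal subspaces $V',V''\subseteq U_0\cap\bar U^\perp$ with $\dim V'=\dim V$ and $\dim V''=2Hn$, where $n=\lceil\eta^{-2}\rceil$.

The symmetric and the antisymmetric $2H\times2H$ matrices each form a space of dimension at least $H$. So there are $2H\times2H$ matrices $C_h^0$ whose symmetric parts and antisymmetric parts have the same Gram matrices as those of the $R_h$. Let $C_h\in V''\otimes V''$ consist of $n$ diagonal copies of $C_h^0/\sqrt n$. Then $\|C_h\|_{\rm op}\le\eta B$, and the $C_h$ have the same inner products as the $R_h$, with and without transposition.

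Both families satisfy the hypotheses of Lemma 5.3 with $D_h=Q_h+S_h$. Indeed, both are orthogonal to $\bar U\otimes\bar U$, which contains every $Q_h$. The matrix $W_h^\perp$ is orthogonal to $S$, and Lemma 5.2(c) bounds its influence. Lemma 5.2(d) applies to $P_{\bar U}W_h^\perp P_{\bar U}$ with the subspace $V$, and to $C_h$ with $V''$. Hence replacing $R_h$ by $C_h$ changes $\mathcal L$ by at most two negligible amounts. Call the new function $F$.

*(iii) Rotating $Q_h$.* Let $O$ be a symmetric orthogonal map that exchanges $V$ with $V'$ and fixes $(V+V')^\perp$. Put $F^O(X)=F(XO)$, so that $\|F^O\|_2=\|F\|_2$. Let $\bar G$ be $G$ averaged over the $(V+V')$-components of all tokens. It is invariant under $O$, so $\mathbb E[\bar GF]=\mathbb E[\bar GF^O]$. By (G3), Lemma 5.2(a) and (3),
$$|\mathbb E[(G-\bar G)F]|\le\Big\|\max_i\|P_{V+V'}\nabla_iG\|\Big\|_2\ \Big\|\sum_i\|\nabla_iF\|\Big\|_2\le\delta\sqrt k\cdot\mathrm{poly}.$$
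The same holds for $F^O$. So $\mathcal L(F^O)-\mathcal L(F)$ is negligible.

The function $F^O$ has value vectors $v_h'=Ov_h$ and matrices $OQ_hO+OS_hO+C_h$. Lemma 5.2(b) gives $\|OS_hO-S_h\|_F\le4\sqrt k\,\delta'B$. By (2), at negligible cost we may use instead
$$W_h'=OQ_hO+C_h+S_h .$$
Both $v_h'$ and $OQ_hO+C_h$ are supported on $U\oplus V'\oplus V''$.

*(iv) Restoring the trace.* We have $|b_h-\operatorname{tr}W_h'|=|\operatorname{tr}R_h-\operatorname{tr}C_h|\le2\kappa\sqrt d$. Adding a multiple of $I$ of Frobenius norm at most $2\kappa$ makes the trace equal to $b_h$. The result is an actual layer with the original budget and with matrices of norm at most $4B$.

*(v) Sampling the dictionary.* Draw independent Gaussian sequences $Z_1,\dots,Z_m$. We first locate all positions that occur in $\mathcal V(Z)$ or $\mathcal M(Z)$, for each drawn $Z$.

Let $\phi(Y)$ be $g_1(\rho Z+\sigma Y)$ or $g_2(\rho Z+\sigma Y)$, respectively. For $I\subseteq[N]$, let $\operatorname{Inf}(I)=\frac12\mathbb E(\phi(Y)-\phi(Y'))^2$, where $Y'$ is $Y$ with the tokens in $I$ resampled. Since $|g|\le K$, this can be estimated to any $1/\mathrm{poly}$ accuracy with $\mathrm{poly}$ queries. It is monotone in $I$, and by (G3) its sum over disjoint sets is at most $L^2$. Bessel's inequality and (G1) give, respectively,
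$$\|a_i(Z)\|^2\le\sigma^{-2}\operatorname{Inf}(\{i\}),\qquad\|A_i(Z)\|_F^2\le2\sigma^{-4}\operatorname{Inf}(\{i\}).$$
So every wanted position has influence at least $t_0=\delta^2\sigma^4/2$. Descend the binary tree of intervals of $[N]$, estimating influences to within $t_0/4$ and keeping nodes with estimate at least $t_0/2$. At most $4L^2/t_0$ nodes survive on each level, and all wanted leaves survive. The surviving pairs $(Z,i)$ define the dictionary.

A unit eigenvector $u\in U$ with eigenvalue $\mu$ satisfies $u=\mathbb E\sum_{a\in\mathcal V}\mu^{-1}(u^\top a)a$. The sum has norm at most $L^2/\delta^2$. So its average over $Z_1,\dots,Z_m$ has root mean squared error at most $L^2/(\delta^2\sqrt m)$. In the same way, for a unit eigenvector $C\in S$, we approximate the matrix $\widetilde C$ in (5). We then use $C=\widetilde C-P_U\widetilde CP_U$ and $\|\widetilde C\|_F\le4L^2/\eta^2$.

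There are only $\mathrm{poly}$ eigenvectors, and $V',V''\subseteq U_0$. So for $m=\mathrm{poly}$, with probability $0.995$, each $v_h'$ and the traceless part of each $W_h'$ are within any desired $1/\mathrm{poly}$ of dictionary combinations with coefficients at most $\mathrm{poly}$.

*(vi) Rounding.* Shrink the value vectors by a factor $1-2\lambda$, pass to the dictionary combinations, and round their coefficients to a fine grid. By (2), this can be done at negligible cost, leaving a budget of at most $1-\lambda$.

It remains to round each $b_h\in[-B\sqrt d,B\sqrt d]$ using only $\mathrm{poly}$ values. A head equals $\alpha_Nr_N+(1-\alpha_N)f_-$, where $|f_-|\le\|r\|_\infty$ and $f_-$ does not depend on the offset. For offsets at least $b_*$ we have $1-\alpha_N\le Ne^{2\bar s-b_*}$. For offsets at most $-b_*$ we have $\alpha_N\le e^{2\bar s-b_*}$. Since $\|\bar s\|_2\le\mathrm{poly}$, there is $b_*=\mathrm{poly}$ such that moving offsets within either range has a negligible effect.

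If $|b_h|\le b_*$, round it to a multiple of a small $\nu=1/\mathrm{poly}$. Otherwise round it towards zero to a number $\pm(b_*+j\nu\sqrt d)$ with integer $0\le j\le B/\nu$. In both cases $(b_h/d)I$ moves by at most $\nu$ in Frobenius norm.

Fewer than 25 negligible errors were incurred in total. ∎

## 6 Scoring Candidates Without Reading All Tokens

**Proposition 6.1.** *Given a dictionary, with probability $0.99$ one can estimate the errors of all candidates to within $\epsilon/10$ and their budgets to within $\lambda/4$. This takes $\mathrm{poly}$ queries and time $Nd\cdot\mathrm{poly}+N\exp(\mathrm{poly})$.*

We first show how to compute the scores and values of any one token without knowing the dictionary elements. We then show that a few tokens per sequence are enough.

### 6.1 Reading One Token

Let $\varphi(x,q)$ collect $u^\top x$ for all dictionary vectors $u$, $x^\top Cq$ for all dictionary matrices $C$, and $x^\top q/\sqrt d$. A candidate's scores and values at position $j$ are known linear functions of $\varphi(x_j,q)$, with coefficients at most $\mathrm{poly}$.

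**Lemma 6.2.** *For any $\nu=1/\mathrm{poly}$ there are randomised estimates $\widehat\varphi_1,\dots,\widehat\varphi_N$, each computable from $X$ with $\mathrm{poly}$ queries, such that $\mathbb E\max_j\|\widehat\varphi_j-\varphi(x_j,q)\|^2\le\nu^2$.*

Because of the maximum, we may decide which positions to read after examining $X$.

*Proof.* Fix a dictionary pair $(Z,i)$ and let $\phi(Y)=g_2(\rho Z+\sigma Y)$. For independent standard Gaussians $x,y\in\mathbb R^d$, put
$$Y=\tfrac12e_ix^\top+\tfrac12e_Ny^\top+\big(I_N-\tfrac14e_ie_i^\top-\tfrac14e_Ne_N^\top\big)^{1/2}Y',\qquad\chi(x,y)=\mathbb E_{Y'}\phi(Y),$$
where $Y'$ is an independent standard Gaussian sequence. Then $Y$ is standard Gaussian, and $\mathbb E[xy^\top\mid Y]=\frac14(Y_iY_N^\top-1_{i=N}I)$. By (G1), the bilinear part of the Hermite expansion of $\chi$ is $\frac{\sigma^2}{4\rho^2}\,x^\top A_i(Z)y$.

For independent uniform signs $\xi_1,\xi_2$, consider
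$$\tau^{-2}\,\mathbb E_\xi\big[\xi_1\xi_2\,(\mathsf T_\tau\chi)(\xi_1x,\xi_2y)\big].\tag{7}$$
The signs retain only terms that are odd in both $x$ and $y$. So (7) equals the bilinear part plus $\sum_{l\ge4}\tau^{l-2}\chi_l$, where $\chi_l$ has degree $l$ and $\|\chi_l\|_2\le K$. Take $p=8\lceil\log_2N\rceil$ and $\tau\le1/(2\sqrt p)$. By (G5), the remainder has $L^p$ norm at most $2K\tau^2p^2$.

Expression (7) is the mean of a one-query random variable bounded by $K/\tau^2$. Choosing $\tau$ small and then averaging, we estimate $x^\top A_i(Z)y$ to any $1/\mathrm{poly}$ accuracy in $L^p$. The same construction with $g_1$ in place of $g_2$, and $\tau^{-1}\xi_1$ in place of $\tau^{-2}\xi_1\xi_2$, estimates $\frac\sigma{2\rho}a_i(Z)^\top x$. Products of these handle the matrices $uu'^\top$, with errors in $L^{p/2}$. Taking a maximum over the pairs $(x_j,q)$, $j<N$, costs a factor $N^{2/p}\le2$.

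Once the bilinear form of a matrix $A$ is available, we can also estimate by averaging
$$\frac{\operatorname{tr}A}{\sqrt d}=\mathbb E\Big[x^\top Ay\,\frac{x^\top y}{\sqrt d}\Big],\qquad q^\top Aq-\operatorname{tr}A=2\,\mathbb E_w\Big[\Big(\frac{q+w}{\sqrt2}\Big)^{\!\top}A\,\frac{q-w}{\sqrt2}\Big].$$
Here $w$ is standard Gaussian, so both formulas evaluate the form at independent standard Gaussians. All variances are at most $\mathrm{poly}$.

To pass to the traceless part of $A$, subtract $\frac{\operatorname{tr}A}{\sqrt d}\cdot\frac{x_j^\top q}{\sqrt d}$ from $x_j^\top Aq$ when $j<N$. When $j=N$, subtract $\frac{\operatorname{tr}A}{\sqrt d}\cdot\frac{\|q\|^2-d}{\sqrt d}$ from $q^\top Aq-\operatorname{tr}A$. The second factors are known, and their maximum has $L^2$ norm $O(\log N)$. ∎

### 6.2 Salient Tokens

Let $\tilde g=\mathsf T_{\rho'}g$, with $1-\rho'=1/\mathrm{poly}$ so small that $2\,\mathbb E[(g-\tilde g)F]$ is negligible for every candidate. This is possible by (3) and (G2). The function $\tilde g$ is $\tilde L$-Lipschitz for some $\tilde L\le\mathrm{poly}$.

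In this subsection $q$ is fixed, and expectations are over the other tokens. Let $Y$ be an independent copy of those tokens. For $I\subseteq[N-1]$, define
$$\Delta(I)^2=\mathbb E_Y\big(\tilde g(X_I,Y_{-I},q)-\tilde g(Y,q)\big)^2,\qquad\Delta_i=\Delta(\{i\}).$$
Thus $\Delta(I)$ measures the effect of planting the tokens $X_I$ in a fresh sequence. The number $\Delta_i$ depends on no token other than $x_i$ and $q$. By (G3), $\mathbb E\sum_i\Delta_i^2\le2\tilde L^2$.

Call token $i$ *salient* if $\Delta_i>\theta$, and let $J$ be the set of salient positions. Simply ignoring the other tokens would give the wrong answer, since they contribute to the softmax normaliser. For products over tokens, a ratio corrects for them.

**Lemma 6.3.** *Let $\phi_i:\mathbb R^d\to(0,1]$ be measurable, $\pi=\prod_{i<N}\phi_i(x_i)$ and $\pi_J=\prod_{i\in J}\phi_i(x_i)$. Then*
$$\Big|\,\mathbb E[\tilde g\pi]-\mathbb E[\pi]\,\frac{\mathbb E[\tilde g\pi_J]}{\mathbb E[\pi_J]}\,\Big|\le2\theta .$$

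*Proof.* For $u\in[0,1]$, let $\phi_i^u$ equal $\phi_i$ at salient tokens and $1-u+u\phi_i$ elsewhere. Put $m_i=\mathbb E\phi_i^u$, $p(u)=\prod_im_i$ and $\Phi(u)=\mathbb E[\tilde g\prod_i\phi_i^u]/p(u)$. We must show that $p(1)|\Phi(1)-\Phi(0)|\le2\theta$.

With dots denoting derivatives in $u$,
$$\Phi'(u)=\frac1{p(u)}\sum_i\mathbb E\Big[\tilde g\,\Big(\dot\phi_i-\frac{\dot m_i}{m_i}\phi_i^u\Big)\prod_{j\ne i}\phi_j^u\Big].$$
The expression in parentheses has mean zero in $x_i$. So in term $i$ we may replace $\tilde g$ by $\tilde g_i=\tilde g-\mathbb E_{x_i}\tilde g$. By orthogonality,
$$\Delta_i^2=\mathbb E[\tilde g_i^2\mid x_i]+\mathbb E[\tilde g_i^2].$$
The function $\dot\phi_i$ is nonpositive and vanishes at salient tokens. Hence $\mathbb E|\tilde g_i\dot\phi_i|\le\theta|\dot m_i|$. If $\dot m_i\ne0$, then some value of $x_i$ is not salient, and therefore $\mathbb E|\tilde g_i|\le\theta$. All the $\phi_j^u$ and $m_j$ lie in $(0,1]$, so
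$$|\Phi'(u)|\le\frac{2\theta}{p(u)}\sum_i\frac{|\dot m_i|}{m_i}=2\theta\,\frac{d}{du}\frac1{p(u)} .$$
Integrating gives $|\Phi(1)-\Phi(0)|\le2\theta/p(1)$. ∎

**Lemma 6.4.** *Let $\theta_0,\nu=1/\mathrm{poly}$, and draw $\theta$ uniformly from $[\theta_0,2\theta_0]$. With $\mathrm{poly}$ queries one can compute $J$ exactly, except with probability $\nu$ over the tokens, $\theta$ and the algorithm.*

*Proof.* Each $\Delta(I)$ can be estimated to any $1/\mathrm{poly}$ accuracy and failure probability with $\mathrm{poly}$ queries. We assume that all such estimates succeed.

In one round, form $I$ by keeping each position independently with probability $\beta$. For each bit of the position index, split $I$ into two parts according to that bit. Estimate $\Delta$ on both parts to within $\theta_0/8$ and record which is larger. These bits spell the index that the round proposes.

Condition on $i\in I$ and on a value of $x_i$ with $\Delta_i>\theta_0$. For any one of the parts $I'$, the inputs defining $\Delta(I')$ and $\Delta(I'\cap\{i\})$ differ by resampling $I'\setminus\{i\}$. Each other position lies in that set with probability at most $\beta$. The triangle inequality and (G3) give
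$$\mathbb E\big(\Delta(I')-\Delta(I'\cap\{i\})\big)^2\le2\beta\tilde L^2 .$$
All these differences are therefore below $\theta_0/4$, except with probability $\beta'=O(\beta\tilde L^2\log N/\theta_0^2)$. When they are, the round proposes $i$.

By Markov's inequality, except with probability $2\beta'$ over the other tokens, each round proposes $i$ with probability at least $\beta/2$. After $n$ rounds, the expected number of salient positions never proposed is at most
$$(2\tilde L^2/\theta_0^2)\,(2\beta'+e^{-\beta n/2}).$$
Choose $\beta=1/\mathrm{poly}$ and then $n=\mathrm{poly}$ to make this at most $\nu/3$.

Finally, estimate $\Delta_i$ to within $\nu'\le\theta_0/2$ for each proposed position, and compare it with $\theta$. A mistake requires $|\Delta_i-\theta|\le\nu'$. The expected number of such positions is at most $(8\tilde L^2/\theta_0^2)(2\nu'/\theta_0)$, which is at most $\nu/3$ for a suitable $\nu'=1/\mathrm{poly}$. ∎

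### 6.3 Proof of Proposition 6.1

We estimate $\|g\|_2^2$ by sampling. It remains to estimate $\mathbb E[F^2]-2\mathbb E[\tilde gF]$ for every candidate.

*(i) Expanding a head in products.* Consider a head $f$ with scores $s$, values $r$ and offset $b$. Let
$$\ell(s)=\log\sum_ie^{s_i},\qquad\pi_t(s)=\exp(-e^{\ell(s)-t})=\prod_{i\le N}\exp(-e^{s_i-t}).$$
The map $u\mapsto\ell(s+ur)$ has derivative $f$ at zero and second derivative in $[0,\|r\|_\infty^2]$. For $u\in[0,1]$, it stays within $\log N+\bar s+\|r\|_\infty$ of $c=\max(b,0)$.

The function $z\mapsto-\int_{c-T}^{c+T}\exp(-e^{z-t})\,dt$ has derivative $\exp(-e^{z-c-T})-\exp(-e^{z-c+T})$. This lies in $[0,1]$ and is at least $1-2e^{|z-c|-T}$. Consequently,
$$\Big|f-\frac1u\int_{c-T}^{c+T}\big(\pi_t(s)-\pi_t(s+ur)\big)\,dt\Big|\le u\|r\|_\infty^2+\|r\|_\infty\min\big(1,\,2Ne^{\bar s+\|r\|_\infty-T}\big).$$
Choose $u=1/\mathrm{poly}$ and $T=\mathrm{poly}$. Since $\pi_t$ is 1-Lipschitz in $t$, we may replace the integral by a Riemann sum with $\mathrm{poly}$ terms.

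Summing over heads gives $\widetilde F=\sum_lc_l\pi^{(l)}$, where $\sum_l|c_l|\le\mathrm{poly}$ and $2K\|F-\widetilde F\|_1$ is negligible. Given $q$, each $\pi^{(l)}$ is a constant in $(0,1]$ times a product as in Lemma 6.3. Each of these products, over any set of positions, is 1-Lipschitz in its score vector for $\|\cdot\|_\infty$. Choose $\theta_0=1/\mathrm{poly}$ so that $8\theta_0\sum_l|c_l|$ is negligible, and draw $\theta$ as in Lemma 6.4.

*(ii) Sampling query tokens.* The variable $\mathbb E[F^2-2\tilde g\widetilde F\mid q]$ has subexponential norm at most $\mathrm{poly}$, because $|F|\le\sum_h\|r_h\|_\infty$ and $\widetilde F$ is bounded. By Bernstein's inequality and a union bound, its average over $\mathrm{poly}$ draws of $q$ has negligible error for all candidates at once. It remains to estimate it for each drawn $q$.

*(iii) Terms that do not involve $\tilde g$.* Given $q$, the vectors $\varphi(x_i,q)$ for $i<N$ are independent centred Gaussians with a common covariance $\Gamma_q$. Its dimension and expected trace are at most $\mathrm{poly}$. Using Lemma 6.2, estimate $\varphi(q,q)$, and estimate $\Gamma_q$ by the empirical second moment on $\mathrm{poly}$ fresh tokens. One block of $\Gamma_q$ is the Gram matrix of the dictionary vectors, which gives all the budgets.

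Now compute $\mathbb E[F^2\mid q]$ and each $\mathbb E[\pi^{(l)}\mid q]$ by simulating $N-1$ Gaussian feature vectors with the estimated covariance. This needs no queries. Coupling the two Gaussian laws through the square roots of their covariances, (G6) and (1) show that the bias can be made any $1/\mathrm{poly}$. By Bernstein's inequality, $\mathrm{poly}$ simulations suffice for all candidates.

*(iv) Correlations with $\tilde g$.* For each drawn $q$, draw $\mathrm{poly}$ sequences ending in $q$. In each one, find $J$ by Lemma 6.4 and read the tokens in $J$ by Lemma 6.2. Use one more query for an unbiased estimate of $\tilde g$ in $[-K,K]$.

For every product $\pi=\pi^{(l)}$ of every candidate, form the empirical means $\hat y_1$ and $\hat y_0$ that estimate $y_1=\mathbb E[\tilde g\pi_J\mid q]$ and $y_0=\mathbb E[\pi_J\mid q]$. Hoeffding's inequality and a union bound make them all accurate to any desired $1/\mathrm{poly}$.

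The denominator $y_0$ may be tiny. However, $\mathbb E[\pi\mid q]\le y_0$ and $|\hat y_1|\le K\hat y_0$, so
$$\mathbb E[\pi\mid q]\,\Big|\frac{\hat y_1}{\hat y_0}-\frac{y_1}{y_0}\Big|\le|\hat y_1-y_1|+K|\hat y_0-y_0| .$$
By Lemma 6.3, multiplying $\hat y_1/\hat y_0$ by our estimate of $\mathbb E[\pi\mid q]$ gives $\mathbb E[\tilde g\pi\mid q]$ to within $4\theta_0$ plus any desired $1/\mathrm{poly}$. Summing with the coefficients $c_l$ completes the estimate.

We fix the sample sizes first, and then take $\nu$ in Lemmas 6.2 and 6.4 small enough for a union bound over all calls. All candidates share the same queries, and each query takes time $O(Nd)$ to write down. ∎

## 7 Lower Bounds

In this section $N=2$, $H=1$, and the tokens are $x$ and $q$. Subscripts on $x$ and $q$ denote coordinates.

**Proposition 7.1.** *For $M=2$ and $\epsilon=10^{-6}$, any algorithm with the output guarantee of Theorem 4.1(b) makes $\Omega(d^2)$ queries.*

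*Proof.* Consider antisymmetric matrices supported on coordinates $2,\dots,d$ with $\|W\|_F\le1/10$. By volume, there are at least $2^{\binom{d-1}2}$ of them at mutual distance at least $1/20$. With $v=e_1$, the head is
$$f_W=q_1+\operatorname{sig}(x^\top Wq)(x_1-q_1),\qquad\operatorname{sig}(t)=1/(1+e^{-t}).$$
We have $|\operatorname{sig}(t)-\frac12-\frac t4|\le|t|^3/48$ and $\|(x^\top Wq)^3\|_2\le15\|W\|_F^3$. So distinct heads in this family are at $L^2$ distance at least $\sqrt2\,(1/80-30/48000)>1/100$.

Round $f_W$ towards zero onto a fixed finite set, obtaining $g_W$ with $\|g_W-f_W\|_2\le10^{-3}$ and $\|g_W\|_4\le2$. Since $|f_W|\le\max(|x_1|,|q_1|)$, a constant number $k$ of values suffices.

A successful output for $g_W$ is within $1/200$ of $f_W$, so it identifies $W$. For fixed randomness, $Q$ queries allow at most $k^Q$ outputs. Hence $k^Q\ge\frac9{10}\,2^{\binom{d-1}2}$. ∎

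Barak et al. (2012, Theorem 2.5) show by a reduction that approximating the $2\to4$ norm of a matrix within any constant factor in polynomial time would solve 3-SAT in time $\exp(o(n))$. The next result therefore rules out time $\mathrm{poly}(d,1/\epsilon)$ in the Turing model, under the randomised Exponential Time Hypothesis. Diakonikolas et al. (2024) give related evidence for proper learning of ReLUs, based on small-set expansion.

**Proposition 7.2.** *Suppose that for $M=O(1)$, $\operatorname{opt}$ can be estimated to within $\epsilon$ in randomised time polynomial in $d$ and $1/\epsilon$. Then the $2\to4$ norm has a randomised polynomial-time constant-factor approximation.*

*Proof.* Let the matrix have nonzero rows $a_1,\dots,a_m\in\mathbb R^{d-1}$, scaled so that $\sum_j\|a_j\|^4\in[1/16,1]$. We must approximate $\mu=\max_{\|w\|=1}\sum_j(a_j^\top w)^4$, which lies in $[1/(16m),1]$. With $\mathrm{He}_4(t)=t^4-6t^2+3$, put
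$$g=-x_d\sum_j\|a_j\|^4\,\mathrm{He}_4\big(a_j^\top x/\|a_j\|\big).$$
This polynomial is easy to evaluate. It has $\|g\|_4=O(1)$ and $\|g\|_2^2=24\sum_{j,l}(a_j^\top a_l)^4$. We claim that
$$\mu^2/\pi^2\le\|g\|_2^2-\operatorname{opt}=\sup_f\big(2\mathbb E[gf]-\|f\|_2^2\big)\le400\mu^2 .$$
Taking $\epsilon$ to be a small multiple of $m^{-2}$ then proves the proposition.

For fixed $q$, a head depends on $x$ only through $x_d$ and a projection $Px$ onto a plane in $\mathbb R^{d-1}$. Conditioning $g$ on these variables replaces each $a_j$ by $Pa_j$. The result has $L^2$ norm at most $\sqrt{24}\sum_j\|Pa_j\|^4\le4\sqrt{24}\,\mu\le20\mu$. Thus $\mathbb E[gf]\le20\mu\|f\|_2$, which gives the upper bound.

For the lower bound, let $w$ attain $\mu$, and take $v=e_d$ and $W=\beta ww^\top$ with $\beta\to\infty$. Put $t=w^\top x$ and $s=w^\top q$. The heads converge in $L^2$ to the function $f_0$ that equals $x_d$ if $(t-s)s>0$ and $q_d$ otherwise. It has $\|f_0\|_2=1$. Given $t$, the first case has probability $\Pr[0<s<|t|]$. One integration by parts gives
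$$\mathbb E[gf_0]=-\mu\,\mathbb E\big[\mathrm{He}_4(t)\,1_{0<s<|t|}\big]=-\frac\mu\pi\int_0^\infty(t^3-3t)e^{-t^2}dt=\frac\mu\pi .$$
Scaling the value vector by $\mu/\pi$ proves the claim. ∎

### 7.1 Discussion

The guarantees concern Gaussian tokens and function error, and the polynomial exponents are large. Several questions remain open. (i) We do not know whether the number of queries must grow with $N$ at all, or whether the time can be polynomial in $N$ for fixed $\epsilon$. (ii) The score matrices we output may have any rank, and finding the nearest layer of a prescribed head dimension needs a further argument. (iii) The product expansion uses the linear readout, so it does not cover a layer followed by a feedforward network.

## Impact Statement

These results are theoretical. They show that an auditor can, in principle, measure how well one attention layer explains a system with far fewer queries than copying that layer would take. They also show that, on Gaussian inputs, distorting rare or unusual queries does not protect a layer from extraction.

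## A Technical Tools

For (G1)–(G5) see Nourdin and Peccati (2012), and for (G6) see Bhatia (1997, Chapter X). Below, $X$ and $Y$ are independent standard Gaussian vectors. Every function that we differentiate is smooth, with polynomially growing derivatives.

**(G1) Smoothing.** Let $\mathsf T_\rho\phi(Z)=\mathbb E\,\phi(\rho Z+\sigma Y)$, where $\rho^2+\sigma^2=1$. This operator is self-adjoint and multiplies the Hermite component of degree $l$ by $\rho^l$. For smooth $\phi$, $\nabla\mathsf T_\rho\phi=\rho\,\mathsf T_\rho\nabla\phi$. For bounded measurable $\phi$,
$$\nabla\mathsf T_\rho\phi(Z)=\frac\rho\sigma\,\mathbb E[\phi(\rho Z+\sigma Y)Y],\qquad\nabla^2\mathsf T_\rho\phi(Z)=\frac{\rho^2}{\sigma^2}\,\mathbb E[\phi(\rho Z+\sigma Y)(YY^\top-I)].$$
Bessel's inequality then gives $\|\nabla\mathsf T_\rho\phi\|^2\le\sigma^{-2}\mathsf T_\rho(\phi^2)$ and $\|\nabla^2\mathsf T_\rho\phi\|_F^2\le2\sigma^{-4}\mathsf T_\rho(\phi^2)$ pointwise.

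**(G2) Smoothing error.** We have $\|\phi-\mathsf T_\rho\phi\|_2^2\le\sigma^2\,\mathbb E\|\nabla\phi\|^2$, because $(1-\rho^l)^2\le l\sigma^2$.

**(G3) Covariance identity and Poincaré inequality.** Let $P$ be an orthogonal projector, and let $\bar\phi$ be $\phi$ averaged over $PX$. With $X^t=(I-P)X+P(tX+\sqrt{1-t^2}\,Y)$,
$$\mathbb E[(\phi-\bar\phi)\chi]=\int_0^1\mathbb E\,\langle P\nabla\phi(X^t),P\nabla\chi(X)\rangle\,dt .$$
In particular, $\frac12\mathbb E(\phi(X)-\phi(X^0))^2=\|\phi-\bar\phi\|_2^2\le\mathbb E\|P\nabla\phi\|^2$.

**(G4) Integration by parts.** For a vector field $u$,
$$\mathbb E[(u^\top X-\operatorname{div}u)\,\phi]=\mathbb E[u^\top\nabla\phi],\qquad\mathbb E(u^\top X-\operatorname{div}u)^2\le\mathbb E\|u\|^2+\mathbb E\|\nabla u\|_F^2 .$$

**(G5) Hypercontractivity.** A polynomial $\phi$ of degree $l$ satisfies $\|\phi\|_p\le p^{l/2}\|\phi\|_2$ for $p\ge2$. Hence the largest absolute value among $m$ polynomials of degree at most two, each of $L^2$ norm at most $1$, has $L^8$ norm $O(\log2m)$.

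**(G6) Square roots.** Positive semidefinite matrices satisfy $\|\Gamma^{1/2}-\Gamma'^{1/2}\|_{\rm op}\le\|\Gamma-\Gamma'\|_{\rm op}^{1/2}$.
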